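# CRUMB: Smearing-Free Anomaly Diagnosis for Every Log-Concave Baseline

Claude

*Autonomous unpublished manuscript*

## Abstract

After a monitoring model signals, diagnosis must decide which features are faulty. Comparing each feature with a fixed baseline ignores the dependence that the model has learned. Comparing it with its prediction from the other features uses this dependence, but the faulty features then corrupt the predictions, an effect known as smearing. We show that this conflict can be resolved for every log-concave in-control distribution. Given one faulty observation, the baseline mean and covariance, and polynomially many evaluations of the black-box score, the proposed method recovers for almost every feature the conditional distribution that would have been obtained without faults. The conditioning set omits only a small random fraction of the features. The guarantee is dimension-free, holds for every set of faulty features, and needs no incoherence, graphical structure or smoothness. For faults of bounded size, the error vanishes whenever the fraction of faulty features does, and this condition is necessary. The result extends to multi-modal baselines. Without structural assumptions, exponentially many evaluations can be required.

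## 1 Introduction

Statistical process monitoring (SPM) increasingly relies on learned models of normal behaviour. These models are useful because they capture dependence: a reading can be ordinary on its own and still be impossible given the other readings. A diagnosis method should use the same dependence when it decides which features caused a signal.

Qiu et al. (2026) ask for diagnosis that is model-agnostic, economical in model evaluations, and assigns no relevance to healthy features. Their method, BREAD, fits a ridge surrogate around the anomaly and a normal reference point. They prove that relevance concentrates on the shifted features as the shift tends to infinity, when the other features equal the reference exactly. In that limit only the two centres keep their weight, and a ridge fit through two points is a multiple of their difference, whatever the monitoring model. The guarantee therefore says nothing about faults that are visible only through dependence.

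An example shows the difficulty. Suppose that sensors come in blocks of ten. Each block shares a factor of unit variance, and each sensor has independent noise with standard deviation $0.01$. A shift of $0.2$ is lost in the difference from the baseline, although it equals about 19 conditional standard deviations. Predicting each sensor from the others exposes it. However, a shift of $5$ then moves the prediction of each healthy sensor in the block by over 50 conditional standard deviations, and all ten are blamed. A block median repairs this example, but a black box need not have blocks, or any other recognisable structure.

We therefore compare with an oracle that predicts each feature from the *fault-free* values of the others. It uses the dependence in the model and cannot smear. Our method, Conditional References Using a Masked Baseline (CRUMB), reproduces this oracle from the faulty observation. It first removes most of the effect of the faults using only the covariance matrix. It then absorbs the remainder by slightly blurring the black-box model. The main work is to show that both steps succeed uniformly over all log-concave distributions in all dimensions, for which we use the thin-shell estimate of Klartag and Lehec (2025).

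The main contributions are as follows:

- We prove that CRUMB matches the oracle in total variation for every log-concave baseline, with a number of score evaluations that is polynomial in the dimension however many features are faulty (Theorem 3.4).
- We obtain feature-wise $p$-values with the oracle's false-flag rate and power, and extend the result to several operating modes. This addresses the three directions left open by Qiu et al.: uncertainty, feature selection and multiple references.
- We show that the tolerated fraction of faults is optimal, and that the polynomial bound fails for general black boxes.

Section 2 discusses earlier work. Section 3 presents the problem, the method and its guarantees. Section 4 gives the lower bounds, and Section 5 concludes. Proofs are in the appendices.

## 2 Related Work

Conditional residuals are a classical diagnosis tool for Gaussian charts (Hawkins, 1991; Mason et al., 1995). Smearing was described by Westerhuis et al. (2000) and analysed by Van den Kerkhof et al. (2013). Reconstruction-based contributions correctly diagnose a single large sensor fault (Alcala and Qin, 2009). For several faults, Zou et al. (2011) and Raymaekers and Rousseeuw (2021) use sparse regression. All of these methods describe dependence through a covariance matrix.

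Model-agnostic explanations such as LIME (Ribeiro et al., 2016) and BREAD accept nonlinear scores. Mishra et al. (2026) use conditional references, but condition on the observed, possibly faulty, values. Suhr et al. (2026) compare likelihoods of fault assignments and replace the exponential search by a greedy heuristic. Peng et al. (2025) give prediction guarantees under cellwise outliers, assuming that the outlying cells are surely detected. To our knowledge, no earlier method is proved to recover the fault-free conditional distributions for all log-concave models with polynomially many evaluations.

Our proofs use several existing ideas. Converting cumulative log-loss into prediction accuracy goes back to Barron (1987). Experts that may abstain are due to Freund et al. (1997), and heavy-tailed priors for sequential sparse regression appear in Gerchinovitz (2013). The representation of scores by Stein kernels is from Ledoux et al. (2015). Comparing a log-concave vector with sums of its copies follows Ball and Nguyen (2012). The new step is the reduction from a log-concave black box to a linear problem that involves only its covariance.

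## 3 Proposed Method

### 3.1 Problem Description

Let $Z\in\mathbb R^d$ be the fault-free state, with density $p$. For sequential data, $p$ is the density given the process history. We observe a single vector $X=Z+\theta$.

**Assumption 3.1 (Faults).** There is an unknown set $S$ with $|S|\le k$, where $1\le k\le d$, such that $X_i=Z_i$ for $i\notin S$ and $X_i=\varphi_i(Z_i)$ for $i\in S$. The maps $\varphi_i$ are unknown. They may be random, independently of $Z$.

This covers mean shifts, gain errors, added noise and shutdowns.

Fix a *hidden fraction* $q\in(0,1]$. To diagnose feature $i$, order the features uniformly at random, conditionally on $i$ being among the last $\lceil qd\rceil$. Let $A_i$ be the set of features before $i$. Fewer than $qd$ of the other features are missing from $A_i$. The *oracle reference* is
$$O_i=\text{the conditional law of }Z_i\text{ given }Z_{A_i}.$$
A diagnosis method computes a density $Q_i$ from the faulty values $X_{A_i}$. Its *smearing* is
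$$\mathcal E=\frac1d\sum_{i\notin S}\mathbb E\,\mathrm{TV}(Q_i,O_i),$$
where TV is the total variation distance. Section 4.1 shows that some features must be hidden. Conditioning on an alarm multiplies this expectation by at most the reciprocal of the alarm probability.

### 3.2 Framework

Subtract the baseline mean, so that $\mathbb EZ=0$, and let $\Sigma$ be the covariance of $Z$. Put $\sigma_i^2=1/(\Sigma^{-1})_{ii}$. Fix an ordering, label the features by position, and let $\Sigma=LL^\top$ with $L$ lower triangular. Define
$$W=L^{-1}Z,\qquad \mu=L^{-1}\theta,\qquad Y=L^{-1}X=W+\mu .$$
Throughout, $G$ and $G'$ are independent standard Gaussian vectors. The method has a large noise level $\lambda\ge1$ and a small one $\tau\le1$.

**Linear correction.** Mask the data by forming $\tilde Y=Y+\lambda G$. Take the following prior $\pi$ on fault vectors $\vartheta$: choose a uniformly random set of at most $k$ features, and give each chosen feature $i$ an independent Cauchy value of scale $\sigma_i$. Let $\phi_s$ be the density of $\mathcal N(0,s^2I)$, with $s^2=1+\lambda^2$, and set
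$$M(y)=\int\phi_s(y-L^{-1}\vartheta)\,\pi(d\vartheta).$$
Let $m_t$ be the median of the $t$-th coordinate under $M$, given that the earlier coordinates equal $\tilde Y_{<t}$. It estimates $\mu_t$. The corrected, unmasked values are
$$V_t=(Y_t-m_t)\,\mathbf 1\{|Y_t-m_t|\le\lambda\}.$$
This step does not call the black box.

**Blurred conditioning.** The corrected values still contain errors and may lie outside the support of the model. Let $\tilde p$ be the density of $W+\tau G'$. Let $\tilde p_t$ be its $t$-th conditional density, given that the earlier coordinates equal $V_{<t}$. We predict $Y_t$ by $m_t$ plus a draw from $\tilde p_t$. The relation $X_t=\sum_{j\le t}L_{tj}Y_j$ turns this into the prediction $Q_t$.

### 3.3 Analytical Properties

We first record what is possible when the model can be evaluated without limit. Here $I(\cdot\,;\cdot)$ is mutual information.

**Proposition 3.2 (Unlimited evaluations).** For every density $p$ there is a method such that, under Assumption 3.1,
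$$\mathcal E^2\le\frac{k\log(ed/k)+I(Z_S;Z_{S^c})}{2qd}.$$

That method consults the model separately for each candidate fault set. The main result avoids this.

**Assumption 3.3 (Baseline).** The density $p$ is log-concave, and its mean and covariance are known. The black box returns the score $f=-\log p$, up to an additive constant.

Equivalently, $f$ is convex. It may be nonsmooth or infinite. Examples include every Gaussian $T^2$ chart, Laplace and Huber losses on linear residuals, and the uniform law on any convex operating region.

Let $b\ge0$ be an upper bound on $\mathbb E\log(2+\theta_i^2/\sigma_i^2)$ for $i\in S$, and define the *fault load*
$$\kappa=\frac kd\Big(\log\frac{ed}{k}+b+1\Big).$$

**Theorem 3.4 (Smearing-free diagnosis).** There is a universal constant $C$ with the following property. Suppose that Assumptions 3.1 and 3.3 hold and that $\kappa\le1$. Then CRUMB, with $\lambda=\kappa^{-1/4}$ and $\tau=\kappa^{1/5}$, evaluates $f$ at most $Cd^{C}$ times and satisfies
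$$\mathcal E\le C\,\frac{\kappa^{1/20}}{\sqrt q}.$$

Thus, for any fixed $b$, hidden fraction and target accuracy, a constant fraction of the features may be faulty. That fraction depends neither on $d$ nor on the model. Fault sizes enter only through their logarithm.

To select features, let $F_i$ be the distribution function of $Q_i$. Report $P_i=2\min\{F_i(X_i),1-F_i(X_i)\}$, and flag $i$ when $P_i\le\alpha$. Let $P_i^O$ be the same quantity computed from $O_i$.

**Corollary 3.5 (False flags and power).** Fix fault maps $\varphi_1,\dots,\varphi_d$, and suppose that $\mathcal E\le\varepsilon$ for every $S$ with $|S|\le k\le d/2$. For each such $S$,
$$\frac1d\sum_{i\notin S}\mathbb P(P_i\le\alpha)\le\alpha+\varepsilon .$$
If $S$ is a uniformly random set of size $k$, then also
$$\frac1k\,\mathbb E\sum_{i\in S}|P_i-P_i^O|\le4\varepsilon .$$

Hence faults that the oracle detects clearly are detected by CRUMB, apart from a small fraction.

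**Corollary 3.6 (Several operating modes).** Let $p$ be a mixture of $N$ densities, each satisfying Assumption 3.3 with its own black box. Suppose that Assumption 3.1 holds, that $b$ is valid in every mode, and that $\kappa\le1$. There is a method that uses $CNd^C$ evaluations, is not told the active mode, and satisfies
$$\mathcal E^2\le \frac Cq\Big(\kappa^{1/20}+\frac{\log N}{d}\Big).$$

The prior $\pi$ involves a sum over fault sets, although this sum never calls the black box. For moderate faults it can be avoided.

**Corollary 3.7 (Polynomial time).** Suppose that $d^{-1}\sum_i\mathbb E|\theta_i|/\sigma_i\le a$, where $a>0$. Replace $\pi$ by the product of Laplace laws with scales $a^{1/3}\sigma_i$. Then Theorem 3.4 holds with $\kappa=k/d+3a^{2/3}$, and the whole method runs in polynomial time.

## 4 Limits of Diagnosis

### 4.1 The Fraction of Faults

Let $q\le1/2$ and $g=\lfloor1/(2q)\rfloor+1$, with $d$ a multiple of $g$. Take independent Gaussian groups of size $g$, each with covariance $I-(1-\epsilon^2)\mathbf 1\mathbf 1^\top/g$. Shift each feature by $a$, independently with probability $\rho\le1/2$. Let $a\to0$ and $\epsilon/a\to0$.

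With probability at least $1/2$, the rest of the group of feature $i$ lies in $A_i$. The visible values then carry vanishing information on the number $n$ of faults among those $g-1$ features. The oracle, however, concentrates at $an$ minus their observed sum, and its laws for different $n$ become mutually singular. Any method must therefore guess a $\mathrm{Binomial}(g-1,\rho)$ variable. Its expected smearing is at least $c\min\{1,\rho/q\}$ for a universal $c>0$.

The values of $a$ and $\epsilon$ can be chosen independently of $d$. For fixed $q$ and bounded fault sizes, the condition $k=o(d)$ given by Theorem 3.4 is thus necessary, even for Gaussian models with unlimited evaluations.

### 4.2 General Black Boxes

We now allow a query to be either an evaluation of $f$ or a draw from any conditional law of $Z$ given $Z_A=a$. The case $A=\emptyset$ gives baseline samples.

**Proposition 4.1.** Let $d\ge12$ be divisible by 4, and let $1\le k\le d/4$ and $q\le1/4$. There is a random density $p$, with non-random mean and covariance, such that the following hold when a uniformly random set $S$ of size $k$ is shifted by 1.

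1. For every value of $S$, $I(Z_S;Z_{S^c})\le k\log(2d^2)$. With probability at least $1-1/d$, the oracle has $P_i^O=0$ exactly when $i\in S$.
2. If a method sees all of $X$, makes at most $n$ queries and flags a set $\hat S$, then
$$\frac{\mathbb E|\hat S\cap S|}{k}-\frac{\mathbb E|\hat S\setminus S|}{d-k}\le8nd^4(3/4)^k+\frac4d .$$

For fixed $q$ and $\log d\ll k\ll d/\log d$, Proposition 3.2 therefore gives almost perfect diagnosis, while beating random guessing takes exponentially many queries in $k$.

## 5 Conclusion and Limitation

For log-concave baselines, using dependence and avoiding smearing are compatible, at a polynomial cost in black-box evaluations.

Several limitations remain. First, the exponent $1/20$ is unlikely to be sharp, and the bound is not a practical finite-sample estimate. No experiments are reported. Second, the guarantee is an average over features and does not give exact recovery of $S$. Third, the baseline model is assumed correct, and faults act on individual readings without propagating. Finally, outside Corollary 3.7 the running time is exponential in $k$. The expensive step is sparse regression with an arbitrary design, for which efficient worst-case algorithms are not known (Chandrasekaran et al., 2025).

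## References

- Alcala, C. F., and Qin, S. J. (2009). Reconstruction-based contribution for process monitoring. *Automatica* 45.
- Ball, K., and Nguyen, V. H. (2012). Entropy jumps for isotropic log-concave random vectors and spectral gap. *Studia Math.* 213.
- Barron, A. R. (1987). Are Bayes rules consistent in information? In *Open Problems in Communication and Computation*.
- Chandrasekaran, G., Meka, R., and Stavropoulos, K. (2025). Sparse linear regression is easy on random supports. arXiv:2511.06211.
- Courtade, T. A., Fathi, M., and Pananjady, A. (2019). Existence of Stein kernels under a spectral gap, and discrepancy bounds. *Ann. Inst. H. Poincaré Probab. Statist.* 55.
- Freund, Y., Schapire, R. E., Singer, Y., and Warmuth, M. K. (1997). Using and combining predictors that specialize. *STOC*.
- Gerchinovitz, S. (2013). Sparsity regret bounds for individual sequences in online linear regression. *JMLR* 14.
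- Hawkins, D. M. (1991). Multivariate quality control based on regression-adjusted variables. *Technometrics* 33.
- Klartag, B., and Lehec, J. (2025). Thin-shell bounds via parallel coupling. arXiv:2507.15495, version of February 2026.
- Ledoux, M., Nourdin, I., and Peccati, G. (2015). Stein's method, logarithmic Sobolev and transport inequalities. *GAFA* 25.
- Lovász, L., and Vempala, S. (2006). Fast algorithms for logconcave functions: sampling, rounding, integration and optimization. *FOCS*.
- Lovász, L., and Vempala, S. (2007). The geometry of logconcave functions and sampling algorithms. *Random Struct. Algorithms* 30.
- Mason, R. L., Tracy, N. D., and Young, J. C. (1995). Decomposition of $T^2$ for multivariate control chart interpretation. *J. Qual. Technol.* 27.
- Mishra, S., Patil, K., Schockaert, C., Stricker, D., and Rambach, J. (2026). Conditional attribution for root cause analysis in time-series anomaly detection. arXiv:2604.17616.
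- Orseau, L., Lattimore, T., and Legg, S. (2017). Soft-Bayes: Prod for mixtures of experts with log-loss. *ALT*.
- Peng, Q., Bao, Y., Ren, H., Wang, Z., and Zou, C. (2025). Conformal prediction with cellwise outliers: a detect-then-impute approach. arXiv:2505.04986.
- Qiu, J., Goedhart, R., Kurtz, J., and Zwetsloot, I. M. (2026). BREAD: Baseline-referenced explanations for anomaly diagnosis. arXiv:2608.10587.
- Raymaekers, J., and Rousseeuw, P. J. (2021). Handling cellwise outliers by sparse regression and robust covariance. arXiv:1912.12446.
- Ribeiro, M. T., Singh, S., and Guestrin, C. (2016). "Why should I trust you?" *KDD*.
- Suhr, H., Kaltenpoth, D., and Vreeken, J. (2026). Root cause analysis of measurement and mechanistic anomalies. arXiv:2601.23026.
- Van den Kerkhof, P., Vanlaer, J., Gins, G., and Van Impe, J. (2013). Analysis of smearing-out in contribution plot based fault isolation for statistical process control. *Chem. Eng. Sci.* 104.
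- Westerhuis, J. A., Gurden, S. P., and Smilde, A. K. (2000). Generalized contribution plots in multivariate statistical process monitoring. *Chemom. Intell. Lab. Syst.* 51.
- Xun, Z., and Price, E. (2026). Query lower bounds for diffusion sampling. arXiv:2604.10857.
- Zou, C., Jiang, W., and Tsung, F. (2011). A LASSO-based diagnostic framework for multivariate statistical process control. *Technometrics* 53.

# Supplementary Material

## A Pseudocode

**Algorithm 1 (CRUMB for one ordering).** For $t=1,\dots,d$:

1. Compute the median $m_t$ from $\tilde Y_{<t}$.
2. Draw samples $w$ from the density proportional to
$$\exp\Big(-f(Lw)-\frac1{2\tau^2}\sum_{j<t}(w_j-V_j)^2\Big).\tag{1}$$
3. Predict $Y_t$ by the average of the laws $\mathcal N(m_t+w_t,\tau^2)$ over these samples. Output the corresponding law $Q_t$ of $X_t$.
4. Read $X_t$, and compute $Y_t$, $\tilde Y_t$ and $V_t$.

To diagnose feature $i$, run the algorithm on its ordering up to its position.

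## B Reduction to Sequential Prediction

For a fixed ordering, write $O_t$ for the law of $Z_t$ given $Z_{<t}$.

**Lemma B.1.** Suppose that, for every ordering, predictions $Q_t$ computed from $X_{<t}$ satisfy $\sum_{t\notin S}\mathbb E\,\mathrm{TV}(Q_t,O_t)^2\le R$. Then $\mathcal E^2\le R/(qd)$.

*Proof.* Drawing a uniform feature and then its ordering is the same as drawing a uniform ordering and then one of its last $\lceil qd\rceil$ positions. Hence $d^{-1}\sum_{i\notin S}\mathbb E\,\mathrm{TV}(Q_i,O_i)^2\le R/\lceil qd\rceil$. Apply the Cauchy–Schwarz inequality. ∎

*Proof of Proposition 3.2.* There are at most $(ed/k)^k$ sets $T$ with $|T|\le k$. Give them equal weights summing to one. For $t\notin T$, let $p_{T,t}$ be a finite version of the conditional density of $Z_t$ given the earlier features outside $T$, evaluated at their observed values.

Let $Q_t$ be the weighted average of $p_{T,t}$ over the sets $T\not\ni t$. After reading $X_t$, multiply the weight of each such set by $p_{T,t}(X_t)/Q_t(X_t)$. This preserves the total weight. If these sets have zero total weight, predict arbitrarily. In that case, or if $Q_t(X_t)=0$, make no update. Neither exception occurs at a healthy position, almost surely.

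The final weight of $S$ is at most one, so
$$\sum_{t\notin S}\log\frac{p_{S,t}(Z_t)}{Q_t(Z_t)}\le k\log\frac{ed}k .$$
By the chain rule for mutual information,
$$\sum_{t\notin S}\mathbb E\log\frac{O_t(Z_t)}{p_{S,t}(Z_t)}=\sum_{t\notin S}I\big(Z_t;Z_{S\cap[t-1]}\mid Z_{[t-1]\setminus S}\big)\le I(Z_{S^c};Z_S).$$
Given $Z_{<t}$ and the fault maps, $Q_t$ is fixed and $Z_t\sim O_t$. Adding the two displays therefore bounds $\sum_{t\notin S}\mathbb E\,\mathrm{KL}(O_t\|Q_t)$. Pinsker's inequality $2\,\mathrm{TV}^2\le\mathrm{KL}$ and Lemma B.1 finish the proof. ∎

## C Proof of the Main Theorem

### C.1 Notation and Setup

Fix an ordering. The vector $W$ is log-concave and isotropic, meaning that it has mean zero and identity covariance. Its density is $p_W$. The letter $C$ denotes universal constants, and $h$ denotes differential entropy. The Fisher information of a vector $H$ with density $r$ is $J(H)=\mathbb E\|\nabla\log r(H)\|^2$.

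We use the following standard facts.

- Marginals and convolutions of log-concave densities are log-concave, and $\mathbb EW_t^4\le C$.
- Adding an independent vector cannot decrease $h$ or increase $J$.
- De Bruijn's identity holds: $\frac{d}{dv}h(H+\sqrt vG)=\frac12J(H+\sqrt vG)$ for $v>0$.

The geometric input is the following result.

**Theorem C.1 (Klartag and Lehec, 2025, Theorem 1.4).** For every isotropic log-concave $W$ in $\mathbb R^d$,
$$\sum_{i=1}^d\Big(\sup\big\{\mathbb E[W_i\,g(W)]:\ \mathbb E\|\nabla g(W)\|^2\le1\big\}\Big)^2\le C_0d,$$
where $C_0$ is universal. The suprema run over functions that, together with their weak gradients, are square integrable under the law of $W$.

As in Courtade et al. (2019), the Riesz representation theorem then gives a matrix field $T$, called a Stein kernel, whose rows $T_i$ satisfy
$$\mathbb E[W_i\,g(W)]=\mathbb E\langle T_i(W),\nabla g(W)\rangle,\qquad \mathbb E\|T(W)\|_F^2\le C_0d .$$
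Linear functions $g$ give $\mathbb ET(W)=I$. Hence $\mathbb E\|T(W)-I\|_F^2\le C_0d$.

### C.2 Preliminary Bounds

**Lemma C.2 (Fisher information).** Let $W^{(1)},\dots,W^{(n)}$ be independent copies of $W$, and let $\bar W=n^{-1/2}\sum_jW^{(j)}$. For $v>0$,
$$J(\bar W+\sqrt vG)\le\frac d{1+v}+\frac{C_0d}{nv(1+v)^2}.$$

*Proof.* Put $H=\bar W+\sqrt vG$ and $\bar T=n^{-1}\sum_jT(W^{(j)})$. By independence, $\mathbb E\|\bar T-I\|_F^2\le C_0d/n$. Let $\psi$ be a smooth, compactly supported vector field. The Stein identity and Gaussian integration by parts give
$$\mathbb E\langle H,\psi(H)\rangle=\mathbb E\langle\bar T+vI,D\psi(H)\rangle_F=(1+v)\,\mathbb E\operatorname{div}\psi(H)+v^{-1/2}\,\mathbb E\langle(\bar T-I)G,\psi(H)\rangle .$$
Let $\zeta$ be minus the gradient of the log-density of $H$, so that $\mathbb E\operatorname{div}\psi(H)=\mathbb E\langle\zeta(H),\psi(H)\rangle$. Since $\psi$ is arbitrary,
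$$\zeta(H)-\frac H{1+v}=-\frac{\mathbb E[(\bar T-I)G\mid H]}{\sqrt v\,(1+v)} .$$
We have $\mathbb E\langle\zeta(H),H\rangle=d$ and $\mathbb E\|H\|^2=(1+v)d$. The mean square of the left side is therefore $J(H)-d/(1+v)$. Jensen's inequality bounds the mean square of the right side as claimed. ∎

The next lemma says that masking makes the data nearly Gaussian.

**Lemma C.3 (Large noise).** With $s^2=1+\lambda^2$,
$$D(\lambda):=\mathrm{KL}\big(W+\lambda G\,\|\,\mathcal N(0,s^2I)\big)\le \frac{C_0d}{4\lambda^4}.$$

*Proof.* We have $D(\lambda)=\frac d2\log(2\pi es^2)-h(W+\lambda G)\le\frac d2\log(1+\lambda^{-2})$, which tends to zero as $\lambda\to\infty$. De Bruijn's identity and Lemma C.2 with $n=1$ give
$$D(\lambda)=\frac12\int_{\lambda^2}^\infty\Big(J(W+\sqrt vG)-\frac d{1+v}\Big)dv\le\frac{C_0d}2\int_{\lambda^2}^\infty v^{-3}\,dv .\qquad∎$$

We also need that a small blur loses little information, even when $p_W$ has hard boundaries.

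**Lemma C.4 (Small noise).** For $0<\tau\le1$,
$$\Delta(\tau):=h(W+\tau G)-h(W)\le Cd\sqrt\tau .$$

*Proof.* Let $n=\lceil\tau^{-1/2}\rceil$ and $U=\tau\sum_{j\le n}W^{(j)}$, with copies independent of $W$. We bound three entropy increments.

First, $(W+U)/(1+n\tau)$ is a convex combination of copies of $W$. Its entropy is at most its expected value of $-\log p_W$, which is at most $h(W)$ by convexity. Hence
$$h(W+U)-h(W)\le d\log(1+n\tau).$$

Second, by data processing,
$$h(W+U+\tfrac\tau2G)-h(W+U)=I(G;W+U+\tfrac\tau2G)\le I(G;W+\tfrac\tau2G)=\Delta(\tau/2).$$

Third, let $v\ge\tau^2/4$. Since $U=\tau\sqrt n\,\bar W$ and $v/(n\tau^2)\ge1/(4n)$, Lemma C.2 and scaling give
$$J(W+U+\sqrt vG)\le J(U+\sqrt vG)\le\frac{(1+4C_0)d}{n\tau^2}.$$
Integrating over $\tau^2/4\le v\le\tau^2$ yields
$$h(W+U+\tau G)-h(W+U+\tfrac\tau2G)\le(1+4C_0)\,d/n .$$

Add the three bounds and use $h(W+\tau G)\le h(W+U+\tau G)$. This gives
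$$\Delta(\tau)\le\Delta(\tau/2)+(3+4C_0)\,d\sqrt\tau .$$
Moreover, $\Delta(u)\to0$ as $u\to0$. Indeed, $\Delta\ge0$, second moments converge, and relative entropy to the standard Gaussian is weakly lower semicontinuous. Iterating the inequality and summing the geometric series proves the lemma. ∎

### C.3 Bounding the Linear Correction

Let $\xi$ be a centred random vector, independent of everything else, and let $\rho_\theta$ be the law of $\theta+\xi$ given $\theta$. We say that the fault has *cost at most $K$* under a prior $\pi$ if some such $\xi$ satisfies
$$\mathbb E\,\mathrm{KL}(\rho_\theta\|\pi)+\mathbb E\,\xi^\top\Sigma^{-1}\xi\le K.\tag{2}$$

For the prior of Section 3.2, take independent $\xi_i\sim\mathcal N(0,\sigma_i^2)$ on $S$ and $\xi_i=0$ elsewhere. The second term in (2) equals $|S|$. By Jensen's inequality,
$$\mathrm{KL}\big(\mathcal N(u,1)\,\|\,\text{standard Cauchy}\big)\le\log(2+u^2).$$
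The first term is thus at most $k\log(ed/k)+kb$, and the cost is at most $\kappa d$.

**Lemma C.5.** Let $\delta_t=\mu_t-m_t$ and $\lambda\ge1$. If the cost is at most $K$, then
$$\sum_{t=1}^d\mathbb E\min\{\lambda^2,\delta_t^2\}\le C\big(d\lambda^{-2}+\lambda^2K\big).$$

*Proof.* Put $\vartheta=\theta+\xi$, $e=L^{-1}\xi$ and $\nu=L^{-1}\vartheta=\mu+e$. Let $\Xi=\tilde Y-\nu=W-e+\lambda G$. Denote by $P$ the law of $\tilde Y$ given $\vartheta$. We compare $P$ with both $\mathcal N(\nu,s^2I)$ and $M$.

For the first comparison,
$$D_1:=\mathbb E\,\mathrm{KL}\big(P\,\|\,\mathcal N(\nu,s^2I)\big)=\mathrm{KL}\big(\Xi\,\|\,\mathcal N(0,s^2I)\big)+I(\Xi;\vartheta).$$
Since $h(\Xi)\ge h(W+\lambda G)$, the first term is at most $D(\lambda)+\mathbb E\|e\|^2/(2s^2)$. The pair $(\xi,G)$ is independent of $(W,\theta)$, so
$$I(\Xi;\vartheta)\le I(W,\theta,\lambda G-e\,;\vartheta)=I(\theta;\vartheta)+I(\lambda G-e\,;\xi)\le\mathbb E\,\mathrm{KL}(\rho_\theta\|\pi)+\frac{\mathbb E\|e\|^2}{2\lambda^2}.$$
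By (2), $D_1\le D(\lambda)+K$.

For the second comparison, $\vartheta$ has law $\rho_\theta$ given $(\tilde Y,\theta)$. The variational formula for relative entropy gives
$$\mathbb E\big[\log\phi_s(\tilde Y-\nu)\mid\tilde Y,\theta\big]\le\log M(\tilde Y)+\mathrm{KL}(\rho_\theta\|\pi).$$
Hence $D_2:=\mathbb E\,\mathrm{KL}(P\|M)\le D_1+K$.

Let $M_t$ be the $t$-th conditional law of $M$ given $\tilde Y_{<t}$. Expand $D_1$ and $D_2$ by the chain rule, and apply Pinsker's inequality and the triangle inequality at each position. This gives
$$\sum_t\mathbb E\,\mathrm{TV}\big(\mathcal N(\nu_t,s^2),M_t\big)^2\le D_1+D_2\le2D(\lambda)+3K .$$
Let $\Phi$ be the standard normal distribution function. Because $m_t$ is the median of $M_t$, the distance at position $t$ is at least
$$\big|\Phi\big((m_t-\nu_t)/s\big)-\tfrac12\big|\ge\tfrac13\min\{1,|m_t-\nu_t|/s\}.\tag{3}$$
Finally, $\min\{\lambda^2,\delta_t^2\}\le2\min\{s^2,(\nu_t-m_t)^2\}+2e_t^2$. Sum over $t$, and use $s^2\le2\lambda^2$, $\mathbb E\|e\|^2\le K$ and Lemma C.3. ∎

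From now on, $K=\kappa d$ and $\lambda=\kappa^{-1/4}$. Let $B_t$ be the event that $t\in S$ or $|W_t+\delta_t|>\lambda$.

**Lemma C.6.** We have $\mathbb E\|V-W\|^2\le Cd\sqrt\kappa$ and $\sum_t\mathbb P(B_t)\le Cd\sqrt\kappa$.

*Proof.* Recall that $V_t=W_t+\delta_t$ if this is at most $\lambda$ in absolute value, and $V_t=0$ otherwise. We claim that
$$(V_t-W_t)^2\le4\min\{\lambda^2,\delta_t^2\}+4W_t^2\,\mathbf 1\{|W_t|>\lambda/2\}.$$
In the first case, the left side is $\delta_t^2$, and $|\delta_t|\le2\max\{\lambda,|W_t|\}$. In the second, it is $W_t^2$, and $|W_t|\le\lambda/2$ forces $|\delta_t|\ge|W_t|$. This proves the claim.

The last term has mean at most $16\,\mathbb EW_t^4/\lambda^2\le C\sqrt\kappa$, so Lemma C.5 gives the first bound. For $t\notin S$, Markov's inequality gives
$$\mathbb P(B_t)\le4\lambda^{-2}\big(1+\mathbb E\min\{\lambda^2,\delta_t^2\}\big).$$
Together with $|S|\le\kappa d$, this gives the second bound. ∎

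### C.4 Bounding the Blurred Prediction

The error $V-W$ depends on $W$ in a complicated way. The next lemma allows any such dependence.

**Lemma C.7 (Upper bound on the log-loss).**
$$\mathbb E\log\frac{p_W(W)}{\tilde p(V)}\le2\Delta(\tau)+\frac{\mathbb E\|V-W\|^2}{\tau^2}.$$

*Proof.* The function $g=-\log\tilde p$ is convex. Since $\tilde p$ is a Gaussian convolution, $\nabla^2g\preceq\tau^{-2}I$. Let $H=W+\tau G'$, with $G'$ independent of $(W,V)$. Jensen's inequality and Taylor's theorem give
$$\mathbb Eg(V)\le\mathbb Eg(V+\tau G')\le\mathbb Eg(H)+\mathbb E\langle\nabla g(H),V-W\rangle+\frac{\mathbb E\|V-W\|^2}{2\tau^2}.$$
The first term on the right is $h(W)+\Delta(\tau)$. The second is at most $\tau^2J(H)/2+\mathbb E\|V-W\|^2/(2\tau^2)$. As $J(W+\sqrt vG')$ is nonincreasing in $v$, de Bruijn's identity gives $\tau^2J(H)/2\le\Delta(\tau)$. Subtract $h(W)$. ∎

**Lemma C.8 (Lower bound on the log-loss).** With $\beta=d^{-1}\sum_t\mathbb P(B_t)$,
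$$2\sum_{t\notin S}\mathbb E\,\mathrm{TV}(Q_t,O_t)^2\le\mathbb E\log\frac{p_W(W)}{\tilde p(V)}+d\Big(5\tau+\beta\log\frac2{\tau^2}+\sqrt\beta\Big).$$

*Proof.* Let $\mathcal F_{t-1}$ be generated by $W_{<t}$, the mask $G$ and the fault maps. Given $\mathcal F_{t-1}$, the density of $W_t$ is $p_t=p_W(\cdot\mid W_{<t})$.

For $t\notin S$, we have $\theta_t=0$, so $\delta_t$ is $\mathcal F_{t-1}$-measurable. Put $u_t=\tilde p_t(\cdot+\delta_t)$. The laws $O_t$ and $Q_t$ are the images of $p_t$ and $u_t$ under the same invertible affine map. Thus $\mathrm{TV}(Q_t,O_t)=\mathrm{TV}(p_t,u_t)$. For $t\in S$, put $u_t=p_t$.

Let $\omega(w)=\frac\tau2e^{-|w|}$, which has integral $\tau$. Outside $B_t$, we have $\tilde p_t(V_t)=u_t(W_t)$. On $B_t$, we use $\tilde p_t\le1/\tau$, which holds because $\tilde p_t$ is a mixture of Gaussians of variance $\tau^2$. In both cases,
$$\log\frac{p_t(W_t)}{\tilde p_t(V_t)}\ge\log\frac{p_t(W_t)}{u_t(W_t)+\omega(W_t)}-\mathbf 1_{B_t}\Big(\log\frac2{\tau^2}+|W_t|\Big).$$
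The density $(u_t+\omega)/(1+\tau)$ is within $\tau$ of $u_t$ in total variation. By Pinsker's inequality, the first term on the right has conditional mean at least
$$2\big(\mathrm{TV}(p_t,u_t)-\tau\big)_+^2-\log(1+\tau)\ge2\,\mathrm{TV}(p_t,u_t)^2-5\tau .$$
Now sum over $t$. The left sides add up to $\log(p_W(W)/\tilde p(V))$. The Cauchy–Schwarz inequality gives $\sum_t\mathbb E[\mathbf 1_{B_t}|W_t|]\le d\sqrt\beta$. ∎

### C.5 Proof of Theorem 3.4

**Accuracy.** Lemmas C.4 and C.6–C.8 give
$$\sum_{t\notin S}\mathbb E\,\mathrm{TV}(Q_t,O_t)^2\le Cd\Big(\sqrt\tau+\frac{\sqrt\kappa}{\tau^2}+\tau+\sqrt\kappa\log\frac2{\tau^2}+\kappa^{1/4}\Big).$$
With $\tau=\kappa^{1/5}$, this becomes
$$\sum_{t\notin S}\mathbb E\,\mathrm{TV}(Q_t,O_t)^2\le Cd\,\kappa^{1/10}.\tag{4}$$
This holds for every ordering, so Lemma B.1 gives the stated bound on $\mathcal E$.

**Evaluations.** We use the following weak form of the sampling theorems of Lovász and Vempala (2006, 2007). Suppose that a log-concave function on $\mathbb R^d$ is at least $e^{-\Gamma}$ times its supremum on the ball of radius $1/9$ about the origin. Suppose also that the corresponding probability law has second moment at most $\Gamma$. Then this law can be sampled within total variation $\epsilon$ using $\mathrm{poly}(d,\Gamma,1/\epsilon)$ evaluations.

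For isotropic log-concave $W$, the same authors (2007, Section 5) show that $p_W\ge e^{-Cd}\sup p_W$ on that ball, and that $\mathbb P(\|W\|>r\sqrt d)\le e^{1-r}$.

Since $\kappa\ge1/d$, both $|V_j|$ and $1/\tau$ are at most $d$. The quadratic factor in (1) is at most one, and is at least $e^{-Cd^5}$ on the ball. By Jensen's inequality, its mean under $p_W$ is also at least $e^{-Cd^5}$. The law (1) therefore has density at most $e^{Cd^5}p_W$, and the tail bound makes its second moment polynomial in $d$. Both sampling conditions hold with $\Gamma=\mathrm{poly}(d)$.

The density $\tilde p_t$ is the mean of the Gaussian kernel centred at $w_t$ under (1). An average of $n$ exact samples has expected $L^1$ error at most $(\tau n)^{-1/2}\int\sqrt{\tilde p_t}$. This is at most $\mathrm{poly}(d)/\sqrt n$ by the second moment bound. Polynomially many sufficiently accurate samples thus give each $Q_t$ within expected distance $1/d$. These errors do not affect later values of $m_t$ or $V_t$, so (4) remains valid with a larger $C$. ∎

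## D Proofs of the Corollaries

*Proof of Corollary 3.5.* The rejection region has probability $\alpha$ under $Q_i$. Its probability under $O_i$ is therefore at most $\alpha+\mathrm{TV}(Q_i,O_i)$. For $i\notin S$, the law $O_i$ is the conditional law of $X_i$, which proves the first claim.

For the second, note that $|P_i-P_i^O|\le2\,\mathrm{TV}(Q_i,O_i)$, and that neither $Q_i$ nor $O_i$ depends on whether $i$ is faulty. Choosing $S$ and then $i\in S$ uniformly is the same as choosing a uniform set $S'$ of size $k-1$ and then a uniform $i\notin S'$. The expected distance is thus at most $\varepsilon d/(d-k+1)\le2\varepsilon$. ∎

*Proof of Corollary 3.6.* Run Algorithm 1 for each mode $j$, obtaining explicit positive densities $Q_t^j$. Combine them by the Soft-Bayes rule of Orseau et al. (2017):
$$Q_t=\sum_ja_t(j)\,Q_t^j,\qquad a_1(j)=\frac1N,\qquad a_{t+1}(j)=\frac{a_t(j)}2\Big(1+\frac{Q_t^j(X_t)}{Q_t(X_t)}\Big).$$
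The weights always sum to one. Let $Q_t^*$ and $O_t^*$ be the prediction and the oracle of the active mode, and put $r_t=Q_t^*(X_t)/Q_t(X_t)$. Since $\log x\ge1-1/x$,
$$\sum_t\frac{r_t-1}{r_t+1}\le\sum_t\log\frac{1+r_t}2\le\log N .$$
Each term on the left lies in $[-1,1]$. If $X_t$ had law $Q_t^*$, its mean would be
$$\frac12\int\frac{(Q_t^*-Q_t)^2}{Q_t^*+Q_t}\ge\mathrm{TV}(Q_t^*,Q_t)^2 .$$
For $t\notin S$, the actual law given the mode and the past is $O_t^*$. This changes the mean by at most $2\,\mathrm{TV}(Q_t^*,O_t^*)$. By (4) and the Cauchy–Schwarz inequality,
$$\sum_{t\notin S}\mathbb E\,\mathrm{TV}(Q_t^*,Q_t)^2\le\log N+k+Cd\kappa^{1/20}.$$
Moreover, $\sum_t\mathbb E\,\mathrm{KL}(O_t^*\|O_t)$ is the mutual information between $Z$ and the mode, which is at most $\log N$. Combine these two bounds with (4), using Pinsker's inequality and the triangle inequality, and apply Lemma B.1. ∎

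*Proof of Corollary 3.7.* Take $\xi\sim\pi$ in (2). The first term is at most $\sum_i\mathbb E|\theta_i|/(a^{1/3}\sigma_i)\le a^{2/3}d$, and the second equals $2a^{2/3}d$. Appendix C uses only that the cost and $k$ are at most $\kappa d$, so it applies unchanged.

The posterior of $\vartheta$ in the working model is now an explicit log-concave density. Hence $M_t$ can be sampled in time polynomial in $d$ and the input length (Lovász and Vempala, 2006). A sample median has quantile level within $1/d$ of $1/2$, except with probability $d^{-2}$. These level errors add only $O(1)$ to the sum of the squared left sides of (3), so Lemma C.5 still holds. ∎

## E Proof of Proposition 4.1

Random codebooks are a standard source of query lower bounds; see, for example, Xun and Price (2026).

**Construction.** Choose a prime $\ell\in[d^2,2d^2]$, and identify $\mathbb F_\ell$ with $\{0,\dots,\ell-1\}$. Let
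$$\mathcal C=\{(x+yi)_{i=1}^d:\ x,y\in\mathbb F_\ell\}.$$
Draw independent uniform vectors $c_j\in\mathbb F_\ell^d$ for $1\le j\le\ell^{d/2}$. Let $p$ be the equal mixture of the uniform laws on the cells $(c_j+u\bmod\ell)+[0,1)^d$, over all $j$ and $u\in\mathcal C$. Any two coordinates are independent and uniform on $[0,\ell)$, so the mean and covariance are fixed. By symmetry, we may assume that $Z$ lies in the cell of $c_1$.

**Part 1.** The fractional parts of $Z$ are independent noise, so $I(Z_S;Z_{S^c})\le k\log\ell$.

Each $A_i$ has at least $3d/4$ elements. A nonzero $u\in\mathcal C$ has at most one zero coordinate, so no other cell with $j=1$ agrees with $c_1$ on $A_i$. A cell with $j\ge2$ does so with probability at most $\ell^{d/2+2}\ell^{-3d/4}\le d^{-2}$. With probability at least $1-1/d$, every $O_i$ is therefore uniform on the unit interval containing $Z_i$. A shifted value falls outside this interval.

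**Part 2.** Let $X^\circ=X\bmod\ell$. It equals $X$ except with probability at most $k/\ell\le1/d$. It is uniform and independent of $(S,c_2,c_3,\dots)$.

Consider a modified experiment in which the method receives $X^\circ$, and every query is answered with the cells $j=1$ removed. Evaluations keep the original normalisation, and conditioning on a value of zero density returns a failure symbol. In this experiment the queries and the output are independent of $S$, so the left side of Part 2 is zero.

Couple the two experiments until an answer differs. Write each query as $(A,a)$, with $A=[d]$ for an evaluation. The answers can differ only if some cell with $j=1$ matches $a$ on $A$.

If $|A|\ge d/4$, a match for a given $u\in\mathcal C$ determines $S\cap A$, because $c_1=\lfloor X^\circ\rfloor-\mathbf 1_S\bmod\ell$. Restricting to $d/4$ elements of $A$, each possible intersection has probability at most
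$$\binom{3d/4}{k}\Big/\binom dk\le(3/4)^k .$$
A match thus has probability at most $\ell^2(3/4)^k$.

If $|A|<d/4$, the number of $j\ge2$ for which $c_j$ matches $a$ on $A$ is binomial with mean at least $2\ell^{d/4}$. By Chernoff's bound, all these counts are at least $\ell^{d/4}$, except with probability $(\ell+1)^d\exp(-\ell^{d/4}/4)\le1/d$. The conditional sampler then picks a cell with $j=1$ with probability at most $\ell^{2-d/4}\le\ell^2(3/4)^k$.

The experiments therefore differ with probability at most $4nd^4(3/4)^k+2/d$. The quantity in Part 2 is the mean of a variable in $[-1,1]$, so it is at most twice this probability. ∎
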